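\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\softmax}{softmax}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}

\title{The Lipschitz Constant of Self-Attention: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robustness certificates and invertible residual networks both need layers
whose Lipschitz constants can be bounded explicitly. Kim, Papamakarios and
Mnih obtained such bounds for L2 self-attention, in the $\infty$-norm and the
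$2$-norm, by computing its block Jacobian and solving a multivariate
maximisation problem. We give a one-page proof that needs neither step. It uses
twice the fact that deviations from a weighted mean average to zero, and it
yields both bounds from a single estimate. The constants are the original ones,
apart from one misprinted exponent that has to be corrected. We also prove the
companion theorem, that dot-product self-attention is \emph{not} Lipschitz, by
a rescaling of the input, and we show that the leading constant in the
$\infty$-norm bound is optimal.
\end{abstract}

\section{Introduction}

A function is \textit{Lipschitz} when there is a limit to the factor by which it
can stretch distances, and the best such limit is its \textit{Lipschitz
constant}. An average with fixed weights is an easy example: it moves no further
than the fastest of the points being averaged. Self-attention
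\citep{vaswani2017} is also an average, but its weights depend on the points. A
small perturbation can then shift weight between two distant points and move the
output a long way.

This matters whenever a network must obey a Lipschitz constraint, as in
invertible residual networks \citep{behrmann2019}. \citet{kim2021} showed that
dot-product self-attention has no finite Lipschitz constant, and introduced
\textit{L2 self-attention} as a remedy. Their main theorem (Theorem~3.2 there)
bounds its Lipschitz constant on sequences of length $N$ by explicit quantities
of order $\log N$ in the $\infty$-norm and $\sqrt N\log N$ in the $2$-norm.

Their proof is the only one of these bounds that we know of. It computes the
diagonal and off-diagonal blocks of the Jacobian and then goes through seven
lemmas (F.2--F.8). One maximises a function of $N-1$ variables by classifying
its critical points, four bound the two kinds of block in the two norms, and two
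concern norms of block matrices. Related analyses address different settings.
\citet{vuckovic2020,vuckovic2021} study Gaussian attention in the
$1$-Wasserstein metric, \citet{dasoulas2021} normalise the attention scores, and
\citet{castin2024} treat dot-product attention on bounded inputs.

Our contributions are as follows:
\begin{itemize}[leftmargin=*]
\item We prove the main theorem of \citet{kim2021}, for all weights, dimensions
and numbers of heads, without auxiliary lemmas. A one-line identity replaces the
maximisation, and one vector inequality replaces the block estimates.
\item We determine exactly when multihead dot-product self-attention is
Lipschitz, without taking a derivative.
\item We give an explicit input that attains the $\infty$-norm bound up to an
additive constant.
\end{itemize}

\section{Lipschitz Constants of Linear Maps and Concatenations}
\label{sec:prelim}

A sequence $\bx_1,\dots,\bx_N\in\R^D$ is stored as the matrix
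$X\in\R^{N\times D}$ with rows $\bx_j^\top$. We write $|\cdot|_p$ for the
$p$-norm of all the entries of a vector or a sequence, and $|\cdot|$ for
$|\cdot|_2$. For a weight matrix, $\|W\|_p$ is the induced operator norm. The
Lipschitz constant of a map $f$ between spaces of sequences is
\[
\lip_p(f)\coloneqq\sup_{X\neq X'}\frac{|f(X)-f(X')|_p}{|X-X'|_p}.
\]
Three rules are immediate from this definition.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\lip_p(f\circ g)\le\lip_p(f)\lip_p(g)$.
\item The map $X\mapsto XW$ applies $W^\top$ to each $\bx_j$, so its constant is
$\|W^\top\|_p$.
\item A concatenation $f=[f_1,\dots,f_H]$ has
$\lip_\infty(f)\le\max_h\lip_\infty(f_h)$ and
$\lip_2(f)^2\le\sum_h\lip_2(f_h)^2$.
\end{enumerate}

\section{Lipschitz Constants of Multihead Self-Attention}

Throughout there are $H$ heads of width $d\coloneqq D/H$. Head $h$ has weights
$W^{Q,h},W^{K,h},W^{V,h}\in\R^{D\times d}$, and the output matrix is
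$W^O\in\R^{D\times D}$. The two subsections are independent, and the main result
is in Section~\ref{sec:l2}.

\subsection{Dot-product self-attention is Lipschitz \emph{only} when trivial}

Let $W^{O,h}$ be the $h$th block of $d$ rows of $W^O$, and put
$M_h\coloneqq W^{Q,h}(W^{K,h})^\top/\sqrt d$ and $B_h\coloneqq W^{V,h}W^{O,h}$.
Dot-product multihead self-attention (\texttt{DP-MHA}) is the map
\[
X\mapsto\sum_h P^hXB_h,\qquad P^h=\softmax(XM_hX^\top),
\]
with the softmax taken along rows. Call it \textit{trivial} if it equals the
linear map $U$ obtained by replacing every $P^h_{ij}$ by $1/N$.

\begin{theorem}[cf.\ \citealp{kim2021}, Theorem 3.1]\label{thm:dp}
For every $p\in[1,\infty]$, \texttt{DP-MHA} is Lipschitz if and only if it is
trivial. If $N\ge2$, a single head with $M_1\neq0$ and $B_1\neq0$ is not trivial.
\end{theorem}

\noindent\textit{Summary of Proof.} We shrink one query and spread out the keys
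by the same factor. This preserves the attention weights of that query, while
the input comes arbitrarily close to one at which those weights are uniform.

\begin{proof}
A trivial map is linear, hence Lipschitz. Conversely, suppose that
\texttt{DP-MHA} is Lipschitz. Then so is the $i$th output of its difference from
$U$,
\[
\Delta_i(X)\coloneqq\sum_{h,j}\bigl(P^h_{ij}-\tfrac1N\bigr)B_h^\top\bx_j .
\]
Given $X$ and $\lambda>0$, define sequences $Z$ and $Z'$ by
\[
\bz_j=\lambda(\bx_j-\bx_i),\qquad \bz'_j=\bz_j+\bx_i/\lambda .
\]
Since $\bz_i=\mathbf 0$, row $i$ of each $P^h$ is uniform at $Z$, so
$\Delta_i(Z)=\mathbf 0$. At $Z'$ the logits in row $i$ are
$\bx_i^\top M_h\bx_j$ plus a term independent of $j$, so the weights in that row
are the same as at $X$. As $\sum_j(P^h_{ij}-1/N)=0$, this gives
$\Delta_i(Z')=\lambda\Delta_i(X)$. But $|Z'-Z|_p\to0$ as $\lambda\to\infty$, so
$\Delta_i(X)=\mathbf 0$. This holds for all $i$ and $X$, so the map is trivial.

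For the last claim, choose $\bb$ outside the two proper subspaces $\ker M_1$ and
$\ker B_1^\top$. Take $\bx_1=M_1\bb$ and $\bx_j=\bx_1+\bb$ for $j>1$. In row $1$
every other logit exceeds the first by $|M_1\bb|^2>0$. Thus $P^1_{11}<1/N$ and
$\Delta_1(X)=(1/N-P^1_{11})B_1^\top\bb\neq\mathbf 0$.
\end{proof}

The idea of looking near a zero query is due to \citet{kim2021}, who show that
the Jacobian is unbounded there. They express non-triviality by asking that the
weight matrices be non-zero. Slightly more is needed, because $M_h$ can vanish
when neither of its factors does, and Theorem~\ref{thm:dp} gives the exact
condition.

\subsection{L2 self-attention: both bounds from one estimate}\label{sec:l2}

L2 multihead self-attention (\texttt{L2-MHA}) ties $W^{K,h}=W^{Q,h}$ and scores
pairs by their squared distance. It is the map
\[
F(X)\coloneqq\bigl[f^1(X)W^{V,1},\dots,f^H(X)W^{V,H}\bigr]W^O,
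\qquad f^h(X)\coloneqq P^hXA_h,
\]
where $A_h\coloneqq W^{Q,h}(W^{Q,h})^\top/\sqrt d$ and now
\[
P^h_{ij}\propto\exp\Bigl(-|(W^{Q,h})^\top(\bx_i-\bx_j)|^2/\sqrt d\Bigr),
\qquad \textstyle\sum_jP^h_{ij}=1 .
\]
Let $\phi(x)\coloneqq xe^{x+1}$. It increases from $0$ to $\infty$ on
$[0,\infty)$, and $\phi^{-1}$ denotes its inverse there. We will also evaluate
$\phi$ at negative arguments. Since $\phi'(x)=(x+1)e^{x+1}$, its minimum over
$\R$ is $\phi(-1)=-1$.

\begin{theorem}[\citealp{kim2021}, Theorem 3.2]\label{thm:main}
Let $c\coloneqq\phi^{-1}(N-1)$. Then \texttt{L2-MHA} satisfies
\begin{align*}
\lip_\infty(F)&\le\Bigl(4c+\frac1{\sqrt d}\Bigr)\,\|(W^O)^\top\|_\infty\,
\max_h\Bigl(\|W^{Q,h}\|_\infty\|(W^{Q,h})^\top\|_\infty\Bigr)\,
\max_h\|(W^{V,h})^\top\|_\infty,\\
\lip_2(F)&\le\frac{\sqrt N}{\sqrt d}\,(4c+1)
\Bigl(\sum_h\|W^{Q,h}\|_2^4\,\|W^{V,h}\|_2^2\Bigr)^{1/2}\|W^O\|_2 .
\end{align*}
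\end{theorem}

Here $c\le\log N-\log\log N$ for $N\ge2$, so the bounds are $O(\log N)$ and
$O(\sqrt N\log N)$. The original statement prints $\|W^{Q,h}\|_2^2$ inside the
sum. That version is false, and the fourth power is what the original proof
gives. Appendix~\ref{apd:constants} verifies these remarks.

\medskip
\noindent\textit{Summary of Proof.} We write down the equations defining two
weighted means, that of the squared distances and that of the points. Rescaling
the first bounds the mean squared distance. Differentiating the second shows
that this quantity controls the speed of the output.

\begin{proof}
Consider first attention without weight matrices. Given $Y\in\R^{N\times d}$ and
an index $i$, put $t_j\coloneqq|\by_j-\by_i|^2$, and let $\E$ denote the average
over $j$ with weights proportional to $e^{-t_j}$. The means
$s\coloneqq\E[t_j]\ge0$ and $\bg\coloneqq\E[\by_j]$ satisfy
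\begin{equation}\label{eq:means}
\sum_je^{-t_j}(s-t_j)=0,\qquad\qquad\sum_je^{-t_j}(\bg-\by_j)=\mathbf 0 .
\end{equation}
Let $G\colon\R^{N\times d}\to\R^{N\times d}$ be the map whose $i$th output is
$\bg$.

\medskip
\noindent\textit{Step 1: rescale the first equation.} Multiplied by $e^{s+1}$,
it reads
\begin{equation}\label{eq:key}
\sum_j\phi(s-t_j)=0 .
\end{equation}
The term $j=i$ is $\phi(s)$, and each of the other $N-1$ terms is at least $-1$.
Hence $\phi(s)\le N-1$, that is, $s\le c$.

\medskip
\noindent\textit{Step 2: differentiate the second equation.} Let $Y$ move along
a line with velocity $\dot Y$, and put $\nu\coloneqq\max_j|\dot\by_j|$. The
product rule, followed by division by $\sum_je^{-t_j}$, gives
\begin{equation}\label{eq:velocity}
\dot\bg-\E[\dot\by_j]=\E\bigl[\dot t_j\,(\bg-\by_j)\bigr],
\qquad \dot t_j=2(\by_j-\by_i)^\top(\dot\by_j-\dot\by_i).
\end{equation}
We have $|\dot t_j|\le4\nu\sqrt{t_j}$ and
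$\E|\bg-\by_j|^2=s-|\bg-\by_i|^2\le s$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:estimate}
\bigl|\dot\bg-\E[\dot\by_j]\bigr|\le4\nu\sqrt s\cdot\sqrt s\le4c\,\nu .
\end{equation}

\medskip
\noindent\textit{Step 3: read off the bounds.} In any norm, $\E[\dot\by_j]$ is no
longer than the longest $\dot\by_j$. Also $|\cdot|_\infty\le|\cdot|$,
$\nu\le\sqrt d\,|\dot Y|_\infty$ and $\nu\le|\dot Y|_2$. So \eqref{eq:estimate}
gives $|\dot\bg|_\infty\le(4c\sqrt d+1)|\dot Y|_\infty$ and
$|\dot\bg|\le(4c+1)|\dot Y|_2$. Collecting the $N$ outputs and integrating along
the segment between any two inputs,
\begin{equation}\label{eq:G}
\lip_\infty(G)\le4c\sqrt d+1,\qquad\lip_2(G)\le\sqrt N\,(4c+1).
\end{equation}
Finally, $f^h(X)=G(XR)R^\top$ with $R\coloneqq d^{-1/4}W^{Q,h}$. By rules (a)
and (b) of Section~\ref{sec:prelim}, the head $X\mapsto f^h(X)W^{V,h}$ has
Lipschitz constant at most
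\[
\frac{\lip_p(G)}{\sqrt d}\,\|(W^{Q,h})^\top\|_p\,\|W^{Q,h}\|_p\,
\|(W^{V,h})^\top\|_p .
\]
Insert \eqref{eq:G}, combine the heads by rule (c), and multiply by
$\|(W^O)^\top\|_p$. Since transposition preserves $\|\cdot\|_2$, this gives both
bounds.
\end{proof}

\noindent\textit{High-level intuition.} The output drifts with the average
velocity of the inputs, and it moves further only because weight is transferred
between them. Both the relative rate of this transfer and the distance over
which it acts are of order $\sqrt s$ at most. Because each point attends to
itself, \eqref{eq:key} contains the term $\phi(s)$, and any other point can
cancel at most one unit of it. It therefore takes exponentially many points to
make $s$ large.

\medskip
Several ingredients have precedents. The inequality $s\le c$ is Lemma~F.2 of
\citet{kim2021}, who also compare the variance with $s$ and use Cauchy--Schwarz
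on their off-diagonal blocks. Maximising $s$ over the $t_j$ is the same problem
as maximising revenue under logit demand, whose solution by the Lambert function
is well known \citep[e.g.][]{li2011}. Clearing the denominator of a ratio, as in
\eqref{eq:means}, is standard there and in fractional programming
\citep{dinkelbach1967}, and \eqref{eq:key} is a compact form of that device.
Directional derivatives of attention appear in \citet{dasoulas2021} and
\citet{castin2024}. Measuring a perturbation by its longest row, as $\nu$ does,
has been used for dot-product attention by \citet{edelman2022},
\citet{large2024}, \citet{newhouse2025} and \citet{emadi2026}. The saving here
comes from combining these ideas. Step~1 needs no maximiser to exist or to be
located, and Step~2 treats the motion of the query and of the keys together,
before the two norms are distinguished.

\section{Tightness of the Upper Bound on $\lip_\infty(F)$}

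\citet[Section~5.1]{kim2021} compare their bound with numerical lower bounds for
$D=H=1$, and ask whether its multiplicative constant can be lowered. The
equality case of Step~1, namely $s-t_j=-1$ for all $j\neq i$, shows that it
cannot.

\begin{proposition}
Let $D=H=1$, let all weights equal $1$, and let $N\ge3$ be odd. Then
$4c-1<\lip_\infty(F)\le4c+1$.
\end{proposition}

\begin{proof}
Here $F=G$, and the upper bound is \eqref{eq:G}. Take $i=1$ and $y_1=0$, and
place half of the other points at each of $\pm\sqrt{1+c}$. Since
$(N-1)e^{-1-c}=c$, these points have total normalised weight $c/(1+c)$. Thus
$g=0$ and $\E[y_j^2]=c$. Let $\dot y_1=1$ and $\dot y_j=-1$ for $j>1$, so that
$|\dot Y|_\infty=1$ and $\dot t_j=-4y_j$. By \eqref{eq:velocity},
\[
\lip_\infty(F)\ge\dot g=\frac{1-c}{1+c}+4c>4c-1 . \qedhere
\]
\end{proof}

\section{Conclusion and Discussion}

Both Lipschitz bounds for L2 self-attention follow from
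\eqref{eq:estimate}: the velocity of an output differs from an average of the
input velocities by at most $4c$ times the largest input speed. The factors
$\sqrt d$ and $\sqrt N$ in \eqref{eq:G} arise only when this statement is
converted to other norms. The factor $4$ is optimal for the $\infty$-norm bound,
whereas we make no claim of tightness for the $2$-norm bound. The invertible
self-attention in the experiments of \citet{kim2021} is normalised by the
$\infty$-norm bound, so the corrected exponent does not affect it.

\begin{thebibliography}{99}

\bibitem[Behrmann et~al.(2019)]{behrmann2019}
Behrmann, J., Grathwohl, W., Chen, R.~T.~Q., Duvenaud, D., and Jacobsen, J.-H.
Invertible residual networks. In \emph{ICML}, 2019.

\bibitem[Castin et~al.(2024)]{castin2024}
Castin, V., Ablin, P., and Peyr\'e, G.
How smooth is attention? In \emph{ICML}, 2024. arXiv:2312.14820.

\bibitem[Dasoulas et~al.(2021)]{dasoulas2021}
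Dasoulas, G., Scaman, K., and Virmaux, A.
Lipschitz normalization for self-attention layers with application to graph
neural networks. In \emph{ICML}, 2021. arXiv:2103.04886.

\bibitem[Dinkelbach(1967)]{dinkelbach1967}
Dinkelbach, W.
On nonlinear fractional programming.
\emph{Management Science}, 13(7):492--498, 1967.

\bibitem[Edelman et~al.(2022)]{edelman2022}
Edelman, B.~L., Goel, S., Kakade, S., and Zhang, C.
Inductive biases and variable creation in self-attention mechanisms.
In \emph{ICML}, 2022.

\bibitem[Emadi(2026)]{emadi2026}
Emadi, S.~M.
Exact attention sensitivity and the geometry of transformer stability.
arXiv:2602.18849, 2026.

\bibitem[Kim et~al.(2021)]{kim2021}
Kim, H., Papamakarios, G., and Mnih, A.
The Lipschitz constant of self-attention.
In \emph{ICML}, 2021. arXiv:2006.04710.

\bibitem[Large et~al.(2024)]{large2024}
Large, T., Liu, Y., Huh, M., Bahng, H., Isola, P., and Bernstein, J.
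Scalable optimization in the modular norm. In \emph{NeurIPS}, 2024.

\bibitem[Li and Huh(2011)]{li2011}
Li, H. and Huh, W.~T.
Pricing multiple products with the multinomial logit and nested logit models:
concavity and implications.
\emph{Manufacturing \& Service Operations Management}, 13(4):549--563, 2011.

\bibitem[Newhouse et~al.(2025)]{newhouse2025}
Newhouse, L., et~al.
Training transformers with enforced Lipschitz constants.
arXiv:2507.13338, 2025.

\bibitem[Vaswani et~al.(2017)]{vaswani2017}
Vaswani, A., Shazeer, N., Parmar, N., Uszkoreit, J., Jones, L., Gomez, A.~N.,
Kaiser, {\L}., and Polosukhin, I.
Attention is all you need. In \emph{NeurIPS}, 2017.

\bibitem[Vuckovic et~al.(2020)]{vuckovic2020}
Vuckovic, J., Baratin, A., and Tachet~des Combes, R.
A mathematical theory of attention. arXiv:2007.02876, 2020.

\bibitem[Vuckovic et~al.(2021)]{vuckovic2021}
Vuckovic, J., Baratin, A., and Tachet~des Combes, R.
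On the regularity of attention. arXiv:2102.05628, 2021.

\end{thebibliography}

\appendix

\section{The Constants in Theorem~\ref{thm:main}}\label{apd:constants}

\paragraph{Growth of $c$.}
From $ce^c=(N-1)/e$ we get $c=W_0((N-1)/e)$, where $W_0$ is the Lambert function.
The value $W_0(N/e)$ quoted by \citet{kim2021} is therefore slightly larger than
$c$. For $N\ge2$ put $\ell=\log N$. Since $(\log\ell)/\ell\le1/e$,
\[
\phi(\ell-\log\ell)=eN\Bigl(1-\frac{\log\ell}{\ell}\Bigr)\ge(e-1)N>N-1,
\]
and so $c\le\log N-\log\log N$.

\paragraph{The exponent of $\|W^{Q,h}\|_2$.}
Take $D=H=1$, $W^Q=q>0$ and $W^V=W^O=1$. On constant sequences $F(X)=q^2X$, so
$\lip_2(F)\ge q^2$. With $\|W^{Q,h}\|_2^2$ inside the sum, the bound would be
$\sqrt N(4c+1)q$, which fails for large $q$. The single-head estimate in
Appendix~F of \citet{kim2021} correctly contains the factor $\|W^Q\|_2^2$, but
this factor is not squared when it is substituted into the final sum of squares.
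Squaring it gives exactly the bound in Theorem~\ref{thm:main}. When every
$\|W^{Q,h}\|_2\le1$, that bound also implies the printed one.

\section{Masked L2 Self-Attention}

Suppose that position $i$ attends only to a fixed set $S_i$ of positions, with
$i\in S_i$. Restrict the sums in \eqref{eq:means} and the average $\E$ to $S_i$.
Step~1 then gives $s\le\phi^{-1}(|S_i|-1)$, and Steps~2 and~3 are unchanged.
Hence Theorem~\ref{thm:main} holds with $c=\phi^{-1}(\max_i|S_i|-1)$, which
recovers the extension in Appendix~G of \citet{kim2021}.

\end{document}
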